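# How Fine Must a Probabilistic Atlas Be? Lower Bounds for Geometric Variability Estimation with Nearest-Neighbor Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic atlas consists of tissue probability maps and of the covariance of the deformations that match them to subjects. Xu, Thirion and Allassonnière store the maps on $k_p$ cells with nearest-neighbor interpolation. Their consistency theorem for the maximum a posteriori estimator targets the atlases closest to the population in Kullback–Leibler divergence. We show that this target need not approach the true atlas as the grids are refined. Our populations have smooth, strictly positive maps, and the number of subjects tends to infinity first. Take cells of $2\times2\times2$ voxels, a Gaussian deformation kernel on a sufficiently fine fixed control grid, and room to enlarge the anatomy by 16%. Then true deformations of a fixed size in voxels give an estimated variability of the order of the image size. If the deformations include the affine maps and are locally identifiable, and the template domain is large enough, the estimator is inconsistent for all $k_p=o((M/\log M)^{3/2})$, where $M$ is the number of voxels. The exponent is sharp: for affine deformations, a connected asymmetric anatomy and a compact set of covariances, $k_p\gg M^{3/2}$ gives consistency. Under the same assumptions, trilinear interpolation needs only $k_p\gg M^{3/4}$.

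**Keywords:** probabilistic atlas, geometric variability, maximum a posteriori, inconsistency, interpolation, lower bound

## 1. Introduction

An anatomical atlas summarizes a population by a template and a distribution of deformations. Xu, Thirion and Allassonnière [1] learn both from unsegmented, unregistered images. Their template is a set of tissue probability maps, and their deformations are centered Gaussian fields with unknown covariance $\Gamma$. The maps live on a continuous domain, but for computation they are made constant on the cells of a grid.

Theorem 2 of [1] allows an arbitrary population. It says that, within compact sets, the maximum a posteriori (MAP) estimator approaches the atlases that best approximate the population, provided such atlases exist. One would like to conclude that the estimator approaches the true atlas when the only modeling error is a discretization error that tends to zero uniformly. This paper studies when that conclusion holds.

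We first review the closest work. In [2], an example showed that optimizing over the deformations, instead of integrating them out, can give a wrong template. In [3, 4, 5], the inconsistency of Fréchet means and related estimators was proved and quantified. The Bayesian approach of [2, 6], on which [1] builds, is the remedy cited in [4]. Our lower bounds concern this remedy, computed exactly.

Drift of the common coordinate system is a known difficulty of registration by energy minimization [7, 8]. In [1], however, the centered deformation law should fix that system. Interpolation artefacts in registration criteria were studied in [9], and atlas meshes adapted to the anatomy in [10]. In other fields, it has been observed that the fit to a manifold can dominate a likelihood at the expense of the distribution on it [11], and that model mismatch can turn a scale ambiguity into scale collapse [12]. We know of no earlier resolution threshold for the marginal likelihood of an atlas.

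The mechanism is the following. Cells of side $h$ cost about $Mh^2$ in log-likelihood per image. Magnifying the template, and compensating in every deformation, puts more cells on the anatomy and removes a fixed fraction of this cost. This is the principle of companding in quantization [13]. The deformation law charges only $O(\log M)$ per image for the compensation. In three dimensions, with a fixed number of voxels per cell, $Mh^2\asymp M^{1/3}$, so the gain dominates. Both terms are paid once per subject, so more subjects do not help. The main work is to show that no atlas using small deformations can match this gain, whatever its template.

Section 2 gives the model, Section 3 the three theorems, and Section 4 an example and the resulting threshold. The proofs are in the appendices.

## 2. The Observation Model

### 2.1. Statistical model

Images are observed at the centers $x_1,\dots,x_M$ of the $M=N^3$ equal voxels of $\Omega=[-1,1]^3$. The template domain $D=[-R,R]^3$, $R\ge1$, is divided into $k_p=(2R/h)^3$ cells of side $h\le1$, with centers $p_l$. Each cell carries a probability vector $\alpha_l$ on $K$ tissues. As in [1], for $u\in\mathbb R^3$ we set $P(u)=\alpha_l$, where $p_l$ is the center nearest to $u$. Ties are broken upward in each coordinate.

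Let $V$ be the span of fixed, linearly independent functions $\kappa_1,\dots,\kappa_{k_g}\in C^1(\Omega)$. In [1] these are Gaussian kernels centered at control points. For $\beta\in\mathbb R^m$, $m=3k_g$, put
$$z_\beta(x)=\sum_{g=1}^{k_g}\kappa_g(x)\beta(g),\qquad \psi_\beta(x)=x-z_\beta(x).$$
An image is generated by drawing $\beta\sim\mathcal N(0,\Gamma)$, then independent labels with laws $P(\psi_\beta(x_j))$, and then gray levels. Tissue $k$ has the normal density $\phi_k$ with mean $\mu_k$ and variance $\sigma_k^2$.

### 2.2. Parameters and likelihood

The parameter is $\theta=(\alpha,\mu,\sigma^2,\Gamma)$. With $f_u=\sum_kP_k(u)\phi_k$, the conditional and observed densities are
$$q_\beta(y)=\prod_{j=1}^M f_{\psi_\beta(x_j)}(y^j),\qquad q_\theta(y)=\int q_\beta(y)\,\mathcal N(d\beta;0,\Gamma).$$
The gray level template is $I=\sum_k\mu_kP_k$.

We let $\alpha_l$ range over the closed simplex and $(\mu_k,\sigma_k^2)$ over a fixed compact subset of $\mathbb R\times(0,\infty)$. The covariance ranges over
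$$\mathcal G=\{\Gamma\succ0:\ \gamma_-\mathrm{Id}\preceq\Gamma\preceq\gamma_+\mathrm{Id}\},\qquad 0\le\gamma_-<\gamma_+\le\infty .$$
The choice $\gamma_-=0$, $\gamma_+=\infty$ is the unconstrained covariance of [1].

### 2.3. Bayesian model

The prior on $\Gamma$ is proportional to $\exp\{-\frac{a_g}2(\log\det\Gamma+\operatorname{tr}\Gamma^{-1}\Gamma^0)\}$, with $a_g>0$ and $\Gamma^0\succ0$. The prior is flat in $\alpha$, and continuous and positive in $(\mu,\sigma^2)$. The likelihood is bounded and continuous, and the prior tends to zero when $\Gamma$ degenerates or diverges. A MAP estimator $\hat\theta_n$ based on $n$ images therefore exists. Our results hold for any choice of it.

### 2.4. The population

The images $y_1,y_2,\dots$ are independent with law $\pi$. This law is given by the same hierarchy, with admissible intensity parameters $(\mu^*,\sigma^{*2})$, a deformation $\beta^*\sim\mathcal N(0,\Gamma^*)$ with $\Gamma^*\succ0$, and undiscretized maps $P^*$. We always make the following assumption.

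**(P)** The map $P^*$ is $C^2$ from $\mathbb R^3$ to the open simplex and is constant outside a compact set $S\subset\operatorname{int}\Omega$. The image $I^*=\sum_k\mu_k^*P_k^*$ is not constant.

We call $S$ the anatomy and write $I_0$ for the value of $I^*$ outside it. The model approximates $P^*$ uniformly to within $O(h)$. The maps, the intensity parameters and $V$ stay fixed when the grids are refined.

## 3. Estimation

For given grids, define
$$\hat\gamma=\liminf_{n\to\infty}\operatorname{tr}\hat\Gamma_n,\qquad \omega_r=\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb P_{\hat\theta_n}(|\beta_i|>r\mid y_i).$$
The first is the estimated variability. The second is the proportion of subjects registered by a deformation larger than $r$. A lower bound on $\omega_r$ shows that a large $\hat\gamma$ is not due to a few outliers.

### 3.1. Inconsistency at the voxel scale

We use two properties of $V$.

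**(H1)** There is $B$ such that, on every axis-parallel segment of $\Omega$, every function in $V$ has at most $B$ monotone pieces.

**(H2$_\varepsilon$)** There are maps $w_0:\mathbb R^3\to\mathbb R$ and $w:\mathbb R^3\to\mathbb R^3$, both $\varepsilon$-Lipschitz and bounded by $\varepsilon$, such that $1+w_0$ and the coordinates of $\mathrm{id}+w$, restricted to $\Omega$, belong to $V$.

Thus (H2$_\varepsilon$) says that $V$ reproduces affine functions to accuracy $\varepsilon$. We measure the true displacements by $\tau^2=\max_{x\in\Omega}\mathbb E|z_{\beta^*}(x)|^2$.

**Theorem 1 (Cells of $\rho^3$ voxels).** *Let $R=1$ and $h=2\rho/N$, where $\rho\ge2$ is a fixed integer dividing $N$. Assume that $\lambda S\subset\operatorname{int}\Omega$ for some $\lambda>\rho/\sqrt{\rho^2-1}$. There is $\varepsilon_0>0$, independent of $V$, with the following property.*

*If $V$ satisfies (H1) and (H2$_\varepsilon$) with $\varepsilon\le\varepsilon_0$, there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and all $\Gamma^*$ with*
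$$\Gamma^*\succeq M^{-1}\mathrm{Id},\qquad \operatorname{tr}\Gamma^*\le c/2,\qquad \varepsilon\tau\le\varepsilon_0h,$$
*the following hold almost surely.*

1. *$\hat\gamma\ge c$ and $\omega_c\ge c$.*
2. *If in addition the functions in $V$ are real-analytic and $I^*\circ\psi_\beta\not\equiv I^*$ on $\Omega$ for every $\beta\ne0$, then $\liminf_n\|\hat I_n-I^*\|_\infty\ge c$.*

The constant $c$ does not shrink with $\Gamma^*$. The theorem covers the kernel and the cell size used on real data in [1].

**Corollary 1.** *Let $R=1$, $\rho=2$ and $1.16\,S\subset\operatorname{int}\Omega$. Fix a Gaussian kernel and $L>0$. Every sufficiently fine regular grid of control points in $\Omega$ has the following property. If $\Gamma^*=h^2\Gamma_1$ with $\Gamma_1\succ0$ fixed, and $\tau\le Lh$, then there is $c'>0$ such that, for large $N$, almost surely*
$$\hat\gamma\ge c'N^2\operatorname{tr}\Gamma^*.$$

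**Proof.** On a line, the derivative of a function in $V$ is a Gaussian times a sum of $k_g$ real exponentials with affine coefficients. It vanishes identically or has at most $2k_g-1$ zeros. This gives (H1).

The kernels centered in $\Omega$ span a dense subspace of $C^1(2\Omega)$. Indeed, a functional annihilating them is a compactly supported distribution whose convolution with the Gaussian vanishes on $\Omega$. That convolution is analytic, so it is zero, and the Fourier transform shows that the distribution is zero. Now approximate the constant and the three coordinate functions, move the centers to nearby grid points, and cut off the errors outside $\Omega$. This gives (H2$_\varepsilon$) with $\varepsilon=\varepsilon_0/\max(1,L)$ for every fine enough grid. Since $1.16>2/\sqrt3$, Theorem 1 applies. ∎

### 3.2. Inconsistency for finer templates

Theorem 1 uses the fact that several voxels of one image share a cell. The failure persists for much smaller cells and a fixed $\Gamma^*$.

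**Theorem 2 (Lower bound on the resolution).** *Fix $\Gamma^*\succ0$. Assume that $V$ contains the affine functions, and that the $m$ functions $\kappa_g\,\partial_aI^*$ ($g\le k_g$, $a\le3$) are linearly independent on $\Omega$. There are $c>0$ and $R_0$, independent of $\mathcal G$, with the following property. Fix $R\ge R_0$, and refine the grids so that $M\to\infty$ and*
$$k_p=o\big((M/\log M)^{3/2}\big).$$
*Then, for large $M$, almost surely $\omega_{cR}\ge c$ and $\hat\gamma\ge\min(\gamma_+,cR^2)$.*

The independence assumption says that every infinitesimal deformation changes the image. For an unconstrained covariance, the estimated variability can thus be made arbitrarily large by padding the template domain.

### 3.3. Consistency above the threshold

**Theorem 3 (Sharpness).** *Let $V$ be the space of affine functions, let $0<\gamma_-<\gamma_+<\infty$, and fix $\Gamma^*\in\mathcal G$ and $R\ge1$. Assume that $\{I^*\ne I_0\}$ is connected and that the identity is the only affine map preserving $I^*$. Let $M\to\infty$ and $k_p/M^{3/2}\to\infty$. Then for every $\chi\in L^1(D)$ there are deterministic numbers $\eta_M\to0$ such that, almost surely,*
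$$\limsup_{n\to\infty}\Big(\|\hat\Gamma_n-\Gamma^*\|+\Big|\int_D\chi\,(\hat I_n-I^*)\Big|\Big)\le\eta_M .$$
*If $P$ is instead the trilinear interpolant of the $\alpha_l$, extended by projection onto the convex hull of the centers, then $k_p/M^{3/4}\to\infty$ suffices.*

## 4. Example

Take two tissues with $\mu_1^*\ne\mu_2^*$. Let $t_0,\dots,t_3$ be the barycentric coordinates of a tetrahedron contained in $[-\frac12,\frac12]^3$, and set
$$P_1^*=\frac12+\frac14\prod_{i=0}^3(t_i)_+^{\,3+i}.$$
This map satisfies (P), and $\{I^*\neq I_0\}$ is the open tetrahedron. An affine symmetry must permute the faces and preserve the orders of vanishing, so it is the identity.

Let $V$ be the affine functions. If an affine field $z$ satisfies $\nabla I^*\cdot z=0$ on $\Omega$, its flow preserves $I^*$, so $z=0$. Hence both Theorem 2 and Theorem 3 apply. Fix $R\ge R_0$ with $cR^2>\operatorname{tr}\Gamma^*$, and a compact $\mathcal G\ni\Gamma^*$ with $\gamma_+\ge cR^2$. For this population and this estimator of $\Gamma^*$ we obtain:

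| Interpolation | Number of cells | Behavior |
|---|---|---|
| nearest neighbor | $k_p\ll(M/\log M)^{3/2}$ | inconsistent |
| nearest neighbor | $k_p\gg M^{3/2}$ | consistent |
| trilinear | $k_p\gg M^{3/4}$ | consistent |

**Remark 1.** The brain images of [1] have $M\approx3.3\times10^6$ and $k_p\approx4.1\times10^5$. For comparison, $M^{3/2}\approx5.9\times10^9$ and $M^{3/4}\approx7.7\times10^4$. These figures ignore constants. Our theorems concern the global MAP for large $n$, so they make no claim about the atlases computed in [1] from 8 or 20 subjects.

## 5. Conclusion and discussion

The consistency theorem of [1] cannot in general be strengthened to recovery of a smooth atlas by refining the image and template grids together. A vanishing interpolation error, summed over the voxels, can outweigh the term that centers the atlas. In the setting of Section 4, the nearest-neighbor model needs $M^{3/2}$ cells up to a logarithmic factor, whereas trilinear interpolation succeeds with fewer cells than voxels.

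Several questions remain open. We do not identify the limit of the distorted atlas, and a logarithmic gap separates Theorems 2 and 3. Theorem 2 needs a large template domain and exact reproduction of affine functions, whereas Theorem 1 needs neither. Finally, Theorem 3 is proved only for affine deformations and a compact set of covariances.

## A. Preliminary lemmas

Constants $c,C>0$ may change from line to line and never depend on $M$, $h$ or $n$. Write $f_u^*$ and $\pi_\beta$ for the population analogues of $f_u$ and $q_\beta$, and let
$$\mathcal K=\inf_\theta\mathrm{KL}(\pi\|q_\theta).$$

### A.1. Local estimates

By (P), the coordinates of $P^*$ are bounded below, so the ratios $\phi_k^*/f_u^*$ are bounded. Hence $\ell_u=\nabla_u\log f_u^*$ is bounded and, uniformly in the gray level,
$$f_{u+\Delta}^*/f_u^*=1+\Delta\cdot\ell_u+O(|\Delta|^2).\tag{A.1}$$
The matrix $G(u)=\int\ell_u\ell_u^Tf_u^*$ is bounded and Lipschitz in $u$. The ratio in (A.1) has mean one under $f_u^*$, so expanding its logarithm gives
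$$\mathrm{KL}(f_u^*\|f_{u+\Delta}^*)\le\min\big\{C|\Delta|^2,\ \tfrac12\Delta^TG(u)\Delta+C|\Delta|^3\big\}.\tag{A.2}$$

For $0<s\le\frac12$, define
$$A_s(\beta^*,\beta)=-\log\int\pi_{\beta^*}^{1-s}q_\beta^s .$$
This is a sum of nonnegative terms, one per voxel. For densities $f,f'$, the inequality $f^{1-s}f'^s\le(1-2s)f+2s\sqrt{ff'}$ gives
$$-\log\int f^{1-s}f'^s\ge s\int(\sqrt f-\sqrt{f'})^2.$$
Our densities have uniformly bounded second moments. By Cauchy–Schwarz, the last integral is at least a constant times the squared difference of the means. Thus
$$A_s(\beta^*,\beta)\ge cs\sum_j\big(I(\psi_\beta(x_j))-I^*(\psi_{\beta^*}(x_j))\big)^2.\tag{A.3}$$

Finally, take any $\theta$, any $\lambda>0$ and any $b\in\mathbb R^m$. Compare the joint law of $(\lambda\beta^*+b,y)$ with the model law of $(\beta,y)$. Marginalization decreases divergence, so
$$\mathcal K\le\mathbb E\,\mathrm{KL}(\pi_{\beta^*}\|q_{\lambda\beta^*+b})+\mathrm{KL}\big(\mathcal N(b,\lambda^2\Gamma^*)\,\|\,\mathcal N(0,\Gamma)\big).\tag{A.4}$$

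### A.2. Limits of the MAP estimator

**Lemma 1.** *For every $r>0$, $\hat\gamma\ge\min(\gamma_+,r^2\omega_r)$.*

**Proof.** If $\operatorname{tr}\hat\Gamma_n<\gamma_+$, then $\hat\Gamma_n+t\hat\Gamma_n^2\in\mathcal G$ for small $t>0$. The derivative of the log-posterior at $t=0$ is nonpositive, that is,
$$\sum_{i=1}^n\mathbb E_{\hat\theta_n}(|\beta_i|^2\mid y_i)+a_g\operatorname{tr}\Gamma^0\le(n+a_g)\operatorname{tr}\hat\Gamma_n .$$
Use $|\beta|^2\ge r^2\mathbf 1_{|\beta|>r}$ and let $n\to\infty$. ∎

Fix the grids and $r>0$. Each $\beta$ determines an *assignment*, the list of centers nearest to $\psi_\beta(x_1),\dots,\psi_\beta(x_M)$. The density $q_\beta$ depends on $\beta$ only through this list. Partition $\mathbb R^m$ into finitely many pieces according to the assignment and to whether $|\beta|\le r$.

A *generalized atlas* $\vartheta=(\alpha,\mu,\sigma^2,\nu)$ has an arbitrary probability vector $\nu$ on these pieces in place of the Gaussian weights. Generalized atlases form a compact set, and every atlas defines one. Let $q_\vartheta$ be the image density and $\omega_\vartheta(y)$ the posterior probability of $\{|\beta|>r\}$.

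**Lemma 2.** *Almost surely, every limit point $\vartheta$ of $(\hat\theta_n)$ in this compact set satisfies $\mathrm{KL}(\pi\|q_\vartheta)\le\mathcal K$, and some limit point satisfies $\mathbb E_\pi\omega_\vartheta=\omega_r$.*

**Proof.** We use the uniform law of large numbers [14]. It states that sample means converge uniformly, almost surely, for functions that are continuous in a compact parameter and have an integrable envelope. It applies to $\log q_\vartheta(y)$, which is bounded in absolute value by $C(M+|y|^2)$, and to $\omega_\vartheta(y)$.

The log-prior is bounded above. Comparing $\hat\theta_n$ with any fixed $\theta$ therefore gives $\mathbb E_\pi\log q_\vartheta\ge\mathbb E_\pi\log q_\theta$, which is the first claim. For the second, take a limit point along a subsequence realizing $\omega_r$. ∎

### A.3. A lower bound on the divergence

**Lemma 3.** *Assume that $k_p\le M^3$ and that $\operatorname{tr}\Gamma^*$ is bounded by a constant. Let $\vartheta$ be a generalized atlas and $U\subset\mathbb R^m$ a Borel set. Suppose that $A_s(\beta^*,\beta)\ge T\ge0$ whenever $\beta^*\in U$ and $|\beta|\le r$. Then*
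$$\mathrm{KL}(\pi\|q_\vartheta)\ge\Big(\mathbb P(\beta^*\in U)-2\,\mathbb E_\pi\omega_\vartheta-\frac1M\Big)\frac Ts-\frac Cs\log M .$$
*If the hypothesis holds for all $\beta\in\mathbb R^m$, the term $2\,\mathbb E_\pi\omega_\vartheta$ may be omitted.*

**Proof.** An assignment is determined by membership of $\beta$ in at most $3Mk_p^{1/3}\le3M^2$ half-spaces. There are thus at most $H=(4M^2)^m$ assignments. Put $t=(T-\log(MH))/s$. We may assume $t\ge\log2$, since otherwise the claim is trivial.

For $\beta^*\in U$, Markov's inequality and a union bound give
$$\pi_{\beta^*}\Big(\max_{|\beta|\le r}q_\beta\ge e^{-t}\pi_{\beta^*}\Big)\le He^{st-T}=\frac1M .$$
If $\omega_\vartheta(y)\le\frac12$, then $q_\vartheta(y)\le2\max_{|\beta|\le r}q_\beta(y)$. Hence $\log(\pi_{\beta^*}/q_\vartheta)\ge t-\log2$ with probability at least
$$p=\mathbb P(\beta^*\in U)-2\,\mathbb E_\pi\omega_\vartheta-1/M.$$
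The negative part of this logarithm has expectation at most $\mathbb E(q_\vartheta/\pi_{\beta^*})=1$. Therefore
$$\mathbb E\log(\pi_{\beta^*}/q_\vartheta)\ge p\,(t-\log2)-1 .$$

It remains to subtract $\mathbb E\log(\pi_{\beta^*}/\pi)$. Round $\beta^*$ to $\bar\beta\in M^{-1/2}\mathbb Z^m$ and let $\bar\pi=\mathbb E\pi_{\bar\beta}$. By (A.2),
$$\mathbb E\log\frac{\pi_{\beta^*}}\pi\le\mathbb E\log\frac{\pi_{\beta^*}}{\bar\pi}\le\mathbb E\,\mathrm{KL}(\pi_{\beta^*}\|\pi_{\bar\beta})+\operatorname{Ent}(\bar\beta)\le C\log M,$$
where $\operatorname{Ent}$ is Shannon entropy. For the last assertion, use $q_\vartheta\le\max_\beta q_\beta$. ∎

## B. Proof of Theorem 1

Let $Q=\frac1{24|\Omega|}\int_\Omega\operatorname{tr}G$. It is positive because $I^*$ is not constant. Note that $Mh^2=4\rho^2N\gg\log M$. In B.1 and B.2 the constants written $C$ do not depend on $V$. The terms $o(1)$, as $N\to\infty$, may depend on $V$ but are uniform in $\Gamma^*$. We take $\varepsilon_0\le\frac12$ and $\operatorname{tr}\Gamma^*\le1$.

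### B.1. A magnified atlas

For $t\in[0,\sqrt h]^3$, define on $\mathbb R^3$
$$\Phi=\lambda\,\mathrm{id}+(\lambda-1)w+(1+w_0)t .$$
For small $h$, the map $\Phi-\lambda\,\mathrm{id}$ is $\lambda\varepsilon$-Lipschitz. So $\Phi$ is a bijection and
$$|\Phi^{-1}(v)-\Phi^{-1}(v')-(v-v')/\lambda|\le2\varepsilon|v-v'|.\tag{B.1}$$
If $\varepsilon_0$ and $h$ are small, $\Phi(S)$ lies in a fixed compact subset of $\operatorname{int}\Omega$.

Consider the atlas with $\alpha_l=P^*(\Phi^{-1}(p_l))$, the true intensity parameters, and any fixed $\Gamma\in\mathcal G$. By (H2$_\varepsilon$) there is a vector $b$, bounded uniformly in $t$, with
$$z_b=-(\lambda-1)(\mathrm{id}+w)-(1+w_0)t\quad\text{on }\Omega.$$
Since $\Gamma^*\succeq M^{-1}\mathrm{Id}$, the second term of (A.4) is $O(\log M)$.

Fix a voxel $x$ and put
$$u=\psi_{\beta^*}(x),\qquad v=\psi_{\lambda\beta^*+b}(x)=\lambda u+(\lambda-1)w(x)+(1+w_0(x))t .$$
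Then $|v-\Phi(u)|\le\lambda\varepsilon|z_{\beta^*}(x)|$.

Extend the lattice of cell centers to $\mathbb R^3$, and let $[v]$ be its point nearest to $v$. The fitted density at $x$ is $f^*_{u'}$ with $u'=\Phi^{-1}([v])$. This also holds when $v\notin\operatorname{int}\Omega$, since then both $[v]$ and the nearest actual center lie outside $\Phi(S)$. By (B.1),
$$u'-u=\frac{[v]-v}\lambda+e,\qquad |e|\le C\varepsilon\big(h+|z_{\beta^*}(x)|\big).$$
As $z_{\beta^*}(x)$ is Gaussian and $\varepsilon\tau\le\varepsilon_0h$, we have $\mathbb E|e|^2\le C\varepsilon_0^2h^2$ and $\mathbb E|u'-u|^3\le Ch^3$.

Now draw $t$ uniformly, independently of $\beta^*$. Given $\beta^*$, the point $v$ is uniform on an axis-parallel cube of side at least $\sqrt h/2$. The law of $[v]-v$ is therefore within $O(\sqrt h)$, in total variation, of the uniform law on $[-h/2,h/2]^3$. The latter has covariance $h^2\mathrm{Id}/12$. By (A.2) and the Lipschitz property of $G$,
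$$\mathbb E\,\mathrm{KL}(f_u^*\|f_{u'}^*)\le h^2\Big(\frac{\operatorname{tr}G(x)}{24\lambda^2}+C\varepsilon_0+C\tau+o(1)\Big).$$
Inequality (A.4) holds for every $t$, hence on average. Summing over the voxels gives
$$\frac{\mathcal K}{Mh^2}\le\frac Q{\lambda^2}+C\varepsilon_0+C\tau+o(1).\tag{B.2}$$

### B.2. The cost of small deformations

Given $\delta\in(0,1)$, choose $r>0$ so that $|z_\beta|+\|Dz_\beta\|\le\delta$ on $\Omega$ whenever $|\beta|\le r$. Fix any template and intensity parameters, and let $|\beta|,|\beta^*|\le r$.

We first show that most voxels lie in full blocks sharing a fitted density. Let $d(x)\in\mathbb Z^3$ be the offset from $x$ to the voxel of the extended grid containing $\psi_\beta(x)$. Its coordinates are $\lfloor\frac12-\frac N2z_{\beta,a}(x)\rfloor$. By (H1), each coordinate changes at most $\delta N+B$ times along an axis-parallel line. So at most $9N^2(\delta N+B)$ pairs of adjacent voxels have different offsets.

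For all but a fraction $C\delta+o(1)$ of the voxels $x$, the cube of voxels within $\rho$ steps of $x$ thus lies in $\Omega$ and has constant offset. Such an $x$ belongs to a $\rho\times\rho\times\rho$ block with constant offset that is mapped into one cell of the extended lattice. Two such blocks that meet have the same offset and the same cell, so they coincide.

Consider one block. Let $f$ be its fitted density, and let $\langle\cdot\rangle$ denote the average over its voxels. Put
$$u_j=\psi_{\beta^*}(x_j),\qquad \bar u=\langle u_j\rangle,\qquad\bar f=\langle f^*_{u_j}\rangle,\qquad f^*_{u_j}=\bar f(1+e_j).$$
Then $\langle e_j\rangle=0$. By (A.1), $e_j=(u_j-\bar u)\cdot\ell_{\bar u}+O(h^2)$ uniformly in the gray level.

We eliminate $f$ by the arithmetic–geometric mean and Hölder inequalities, as in Sibson's information radius [15]:
$$\prod_j\int(f^*_{u_j})^{1-s}f^s\le\Big(\int\bar f^{1-s}\langle(1+e_j)^{1-s}\rangle f^s\Big)^{\rho^3}\le\Big(\int\bar f\,\langle(1+e_j)^{1-s}\rangle^{\frac1{1-s}}\Big)^{\rho^3(1-s)} .$$
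Taylor's formula gives $\langle(1+e_j)^{1-s}\rangle^{1/(1-s)}=1-\frac s2\langle e_j^2\rangle+O(h^3)$. The block therefore contributes to $A_s$ at least
$$\frac{s(1-s)}2\sum_j(u_j-\bar u)^TG(\bar u)(u_j-\bar u)-O(h^3).$$

Let $\bar x=\langle x_j\rangle$. Then $u_j-\bar u=x_j-\bar x+O(\delta h)$ and $|\bar u-\bar x|\le\delta$. The points $x_j$ of the block have covariance $(1-\rho^{-2})h^2\mathrm{Id}/12$. Voxels outside the blocks contribute nonnegative terms. Summing over the blocks, we obtain for fixed $s$
$$A_s(\beta^*,\beta)\ge T:=s(1-s)Mh^2\big((1-\rho^{-2})Q-C\delta-o(1)\big).\tag{B.3}$$

### B.3. The geometric variability

Take the limit point of Lemma 2 with $\mathbb E_\pi\omega_\vartheta=\omega_r$. For small $\delta$ and large $N$ we have $T>0$, and Lemma 3 with $U=\{|\beta^*|\le r\}$ yields
$$\frac{\mathcal K}{Mh^2}\ge\Big(1-\frac{\operatorname{tr}\Gamma^*}{r^2}-2\omega_r\Big)(1-s)\big((1-\rho^{-2})Q-C\delta\big)-o(1).\tag{B.4}$$
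By assumption, $\lambda^{-2}<1-\rho^{-2}$. Choose $\varepsilon_0$, $s$ and $\delta$, independently of $V$, so that
$$Q/\lambda^2+C\varepsilon_0<(1-s)\big((1-\rho^{-2})Q-C\delta\big).$$
Given $V$, this fixes $r$, and $\tau^2$ is at most a constant times $\operatorname{tr}\Gamma^*$. If $\operatorname{tr}\Gamma^*$ and $\omega_r$ were both below a small enough constant, (B.2) and (B.4) would contradict each other for large $N$. So $\omega_r$ is bounded below. Lemma 1 gives assertion 1, after decreasing $c$.

### B.4. The template

Under the additional hypotheses, we claim that
$$\liminf_{N\to\infty}\ \inf_{|\beta|\ge r}\frac1M\sum_j\big(I^*(\psi_\beta(x_j))-I^*(x_j)\big)^2>0 .$$
Suppose that the averages tend to zero along a sequence $\beta_N$. A finite limit point would be a nonzero $\beta$ with $I^*\circ\psi_\beta=I^*$ on $\Omega$, which is excluded. So we may assume $|\beta_N|\to\infty$ and $\beta_N/|\beta_N|\to\beta_\infty$. By analyticity, some closed ball in $\Omega$ has $z_{\beta_\infty}\ne0$ and $I^*\ne I_0$ throughout. For large $N$, the map $\psi_{\beta_N}$ sends this ball outside $S$, so the averages stay bounded below. This proves the claim.

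By the triangle inequality and (A.3), there is $c_1\in(0,r]$ with the following property. If $\|I-I^*\|_\infty\le c_1$, $|\beta^*|\le c_1$ and $|\beta|\ge r$, then $A_s\ge c_1M\ge T$ for large $N$. Together with (B.3), this gives $A_s\ge T$ for every $\beta$.

If $\liminf_n\|\hat I_n-I^*\|_\infty<c_1$, some limit point has such a template. The last assertion of Lemma 3 then gives (B.4) with $c_1$ in place of $r$ and without the term $2\omega_r$. For small $\operatorname{tr}\Gamma^*$ and large $N$, this contradicts (B.2). ∎

## C. Proof of Theorem 2

For fixed $R$, the hypothesis on $k_p$ means that $Mh^2/\log M\to\infty$. The constants $c,C$ in this appendix do not depend on $R$, $r$ or $\mathcal G$.

### C.1. A magnified atlas

Choose $b$ with $z_b(x)=-(R-1)x$, so that $\psi_{R\beta+b}=R\psi_\beta$. Take the true intensity parameters and $\alpha_l=P^*(p_l/R)$. Since $RS\subset\operatorname{int}D$, we have $|P(Ru)-P^*(u)|\le Ch/R$ for all $u\in\mathbb R^3$.

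The divergence between two mixtures with the same components is at most the divergence between their weights. These weights are bounded below, so it is at most $C$ times their squared distance. Hence (A.4), with any fixed $\Gamma\in\mathcal G$, gives
$$\mathcal K\le C_1Mh^2/R^2+O(1),\tag{C.1}$$
where the last term may depend on $R$ and $\mathcal G$.

### C.2. Counting assignments

Voxels need no longer share cells. We show instead that bounded deformations produce too few distinct fitted values to follow the population.

By linear independence, there are points $\xi_1,\dots,\xi_m\in\operatorname{int}\Omega$ at which the matrix $(\nabla_\beta I^*(\psi_\beta(\xi_i))|_{\beta=0})_{i\le m}$ is invertible. For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_m)\in\Omega^m$, put
$$F_{\mathbf x}(\beta)=\big(I^*(\psi_\beta(\mathbf x_i))\big)_{i\le m}.$$
Choose small disjoint cubes $O_i$ around the $\xi_i$ and a small ball $U_0$ around $0\in\mathbb R^m$. By continuity of the Jacobian,
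$$|F_{\mathbf x}(\beta)-F_{\mathbf x}(\beta')|\ge c|\beta-\beta'|\qquad\Big(\mathbf x\in\prod_iO_i,\ \ \beta,\beta'\in U_0\Big).\tag{C.2}$$
Let $p_*=\mathbb P(\beta^*\in U_0)>0$. For large $M$, we can form at least $cM$ pairwise disjoint tuples $\mathbf x$ of voxels, each with one voxel in every $O_i$.

Fix any gray level template $I$ of the model, a radius $r\ge1$, and one tuple. The ball $\{|\beta|\le r\}$ is covered by $(Cr/h)^m$ balls on each of which every $\psi_\beta(\mathbf x_i)$ varies by less than $h$. On such a ball, each $\mathbf x_i$ is assigned to at most eight cells. So the vector $(I(\psi_\beta(\mathbf x_i)))_{i\le m}$ takes at most $(Cr/h)^m$ values for $|\beta|\le r$.

Say that $\beta^*\in U_0$ is *fitted on* $\mathbf x$ if $F_{\mathbf x}(\beta^*)$ lies within $\eta h$ of one of these values. By (C.2), each value accounts for a set of $\beta^*$ of diameter at most $C\eta h$. The density of $\beta^*$ is bounded, so
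$$\mathbb P(\beta^*\text{ is fitted on }\mathbf x)\le(Cr\eta)^m .$$
Take $\eta=c/r$ with $c$ so small that this is at most $p_*/4$. By Markov's inequality, $\beta^*$ is fitted on more than half of the tuples with probability at most $p_*/2$.

Let $U$ be the rest of $U_0$, so that $\mathbb P(\beta^*\in U)\ge p_*/2$. For $\beta^*\in U$ and $|\beta|\le r$, at least half of the tuples each contribute $\eta^2h^2$ or more to the sum in (A.3). Thus
$$A_{1/2}(\beta^*,\beta)\ge cMh^2/r^2 .$$

### C.3. Conclusion

If $\omega_r\le p_*/16$, Lemmas 2 and 3 give, for large $M$,
$$\mathcal K\ge c_1Mh^2/r^2-C\log M .$$
Take $r=R\sqrt{c_1/(2C_1)}$, and choose $R_0$ so that $r\ge1$ for $R\ge R_0$. The last inequality then contradicts (C.1) for large $M$. Hence $\omega_r>p_*/16$, and Lemma 1 completes the proof. ∎

## D. Proof of Theorem 3

### D.1. Reduction

Take $\alpha_l=P^*(p_l)$, the true intensity parameters and $\Gamma=\Gamma^*$. The uniform error on the maps is $O(h)$ for nearest-neighbor interpolation and $O(h^2)$ for trilinear interpolation. By (A.4) with $\lambda=1$ and $b=0$, we get $\mathcal K=O(Mh^2)$ and $\mathcal K=O(Mh^4)$ respectively. In both cases $\mathcal K\to0$.

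For either interpolation, $q_\theta$ is a finite mixture of Gaussian products indexed by the label configurations. The uniform law of large numbers applies to the compact family of all such mixtures. As in Lemma 2, it shows that $\mathrm{KL}(\pi\|q_{\hat\theta_n})\to\mathcal K$ almost surely for each pair of grids. So $\hat\theta_n$ eventually has divergence at most $\mathcal K+1/M$.

It therefore suffices to consider any deterministic sequence $\theta_N$ with $\mathrm{KL}(\pi\|q_{\theta_N})\to0$. We must show that $\Gamma_N\to\Gamma^*$ and that $I_N\to I^*$ weak-$*$ in $L^\infty(\mathbb R^3)$. Put $J_N=I_N-I_0$ and $J^*=I^*-I_0$. Passing to a subsequence, assume $\Gamma_N\to\Gamma\in\mathcal G$ and $J_N\to J$ weak-$*$. By Pinsker's inequality, the fitted and true image laws are $o(1)$ apart in total variation. This remains true when $\Gamma_N$ is replaced by $\Gamma$.

### D.2. The limiting random image

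Let $\beta\sim\mathcal N(0,\Gamma)$, and let $\chi$ be continuous on $\Omega$. We claim that, under the fitted model,
$$\frac8M\sum_j\chi(x_j)(y^j-I_0)-\int_\Omega\chi\,J\circ\psi_\beta\longrightarrow0\quad\text{in }L^2 .$$
Given $\beta$, the sum has variance $O(1/M)$, so we may replace $y^j-I_0$ by $J_N(\psi_\beta(x_j))$.

For $x\ne x'$, the pair $(\psi_\beta(x),\psi_\beta(x'))$ has a nondegenerate Gaussian density on $\mathbb R^6$. This density depends continuously on $(x,x')$ in $L^1$. Both $J_N\otimes J_N$ and $J_N\otimes J$ converge weak-$*$ to $J\otimes J$. Their expectations at this pair therefore converge to the same continuous function of $(x,x')$, uniformly on compact sets off the diagonal. They are also uniformly bounded. Expanding the square proves the claim.

The same argument applies to the population. Hence $\int_\Omega\chi\,J\circ\psi_\beta$ and $\int_\Omega\chi\,J^*\circ\psi_{\beta^*}$ have the same law for every continuous $\chi$. It follows that
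$$J\circ\psi_\beta\ \text{ and }\ J^*\circ\psi_{\beta^*}\ \text{ have the same law in }L^2(\Omega).\tag{D.1}$$

### D.3. Identification

Let $\mathcal O$ be the set of invertible affine maps $\psi'$ with $\psi'^{-1}(S)\subset\operatorname{int}\Omega$. It is open and contains the identity. We first show that
$$\psi\text{ affine},\quad\psi'\in\mathcal O,\quad J^*\circ\psi=J^*\circ\psi'\text{ on }\Omega\quad\Longrightarrow\quad\psi=\psi'.\tag{D.2}$$
Let $W=\{J^*\ne0\}$. The set $\psi^{-1}(W)$ meets $\Omega$ but not $\partial\Omega$. It is thus not a union of lines, so $\psi$ is invertible. It is then connected, and so lies inside $\Omega$. Hence $J^*\circ\psi=J^*\circ\psi'$ on $\mathbb R^3$, and the absence of symmetries gives (D.2).

Sets of the form $\{J^*\circ\psi:\psi\in E\}$, with $E$ an open set of affine maps, are $\sigma$-compact in $L^2(\Omega)$ and hence measurable. By (D.1), for Lebesgue-almost every affine $\psi$, the image $J\circ\psi$ agrees on $\Omega$ with $J^*$ composed with some affine map. Choosing $\psi$ with $\psi(\Omega)\supset[-k,k]^3$, we obtain affine maps $\zeta_k$ such that $J=J^*\circ\zeta_k$ almost everywhere on $[-k,k]^3$.

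Again by (D.1), there are an invertible $\psi_1$ and a $\psi_2\in\mathcal O$ with $J\circ\psi_1=J^*\circ\psi_2$ almost everywhere on $\Omega$. For large $k$, continuity of $J^*$ and (D.2) give $\zeta_k=\psi_2\circ\psi_1^{-1}=:\zeta$. So $J=J^*\circ\zeta$ almost everywhere, with $\zeta$ invertible.

Now $\zeta\circ\psi_\beta$ and $\psi_{\beta^*}$ are nondegenerate Gaussian vectors in the space of affine maps. By (D.1) and (D.2), their laws agree on the open set $\mathcal O$. Gaussian densities that agree on an open set are equal. Equality of the means gives $\zeta=\mathrm{id}$, so $J=J^*$. Equality of the covariances then gives $\Gamma=\Gamma^*$. ∎

## References

1. Xu H, Thirion B, Allassonnière S: Probabilistic atlas and geometric variability estimation to drive tissue segmentation. *Statistics in Medicine* 2014.
2. Allassonnière S, Amit Y, Trouvé A: Towards a coherent statistical framework for dense deformable template estimation. *Journal of the Royal Statistical Society B* 2007.
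3. Bigot J, Charlier B: On the consistency of Fréchet means in deformable models for curve and image analysis. *Electronic Journal of Statistics* 2011; arXiv:1010.0427.
4. Devilliers L, Allassonnière S, Trouvé A, Pennec X: Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. *SIAM Journal on Imaging Sciences* 2017; arXiv:1608.03703.
5. Miolane N, Holmes S, Pennec X: Template shape estimation: correcting an asymptotic bias. *SIAM Journal on Imaging Sciences* 2017.
6. Allassonnière S, Kuhn E, Trouvé A: Construction of Bayesian deformable models via a stochastic approximation algorithm: a convergence study. *Bernoulli* 2010.
7. Learned-Miller EG: Data driven image models through continuous joint alignment. *IEEE TPAMI* 2006.
8. Aganj I, Iglesias JE, Reuter M, Sabuncu MR, Fischl B: Mid-space-independent deformable image registration. *NeuroImage* 2017.
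9. Pluim JPW, Maintz JBA, Viergever MA: Interpolation artefacts in mutual information-based image registration. *CVIU* 2000.
10. Van Leemput K: Encoding probabilistic brain atlases using Bayesian inference. *IEEE TMI* 2009.
11. Loaiza-Ganem G, Ross BL, Cresswell JC, Caterini AL: Diagnosing and fixing manifold overfitting in deep generative models. *TMLR* 2022.
12. Giberna M, Fernandez-Cortizas M, Sanchez-Lopez JL, Voos H: Metrically biased, visually consistent: the error structure of depth-lifted dynamic points in monocular-inertial SLAM. arXiv:2612.01853, 2026.
13. Bennett WR: Spectra of quantized signals. *Bell System Technical Journal* 1948.
14. Jennrich RI: Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* 1969.
15. Sibson R: Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 1969.
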